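\documentclass[conference]{IEEEtran}
\usepackage{cite, amsfonts, amssymb, amsmath, amsthm, float, url, enumerate}

\theoremstyle{definition}
\newtheorem{statement}{Statement}[section]
\newtheorem{property}[statement]{Property}
\newtheorem{notation}[statement]{Notation}
\newtheorem{theorem}[statement]{Theorem}
\newtheorem{observation}[statement]{Observation}
\newtheorem{overview}[statement]{Section Overview}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Dragonfly+ oversubscription without expectation: tight bounds for pattern-aware routing at large radix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each host of a max-host Dragonfly+ network sends at most $W$ packets and receives at most $W$. Ulmeanu, Raiciu and Dr\u{a}cea proved that random spraying places at most $2W$ packets on each link in expectation. We study what can be guaranteed with certainty, on all links at once, when the paths are chosen with knowledge of the traffic pattern.

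We give an explicit global wiring on which $2W$ is achieved for every radix and every $W$. On it, any permutation can be routed at 2:1 with a single path per flow. On an arbitrary wiring, a permutation needs at most two flows per global link and four per leaf-spine link, and the four drops to three from radix $512$ on.

For each fixed $W$ and all sufficiently large radixes, we prove that the optimal worst-case load of every wiring is either $2W$ or $2W+1$. Both values occur: for infinitely many radixes we construct a wiring and a pattern for which no choice of paths achieves $2W$.
\end{abstract}

\section{Introduction}

Dragonfly+ \cite{DFP} is a low-diameter topology derived from the Dragonfly \cite{DF}. Its groups are two-level leaf-spine networks, and one global link joins each pair of groups. The designer decides which spines these links attach to. We call this choice the wiring. Heavy traffic between two groups must detour through other groups, which makes the network oversubscribed.

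The original article \cite{DFP} reports a 2:1 ratio for permutations. Ulmeanu, Raiciu and Dr\u{a}cea \cite{URD} repaired its proof and extended it to all patterns in which no host sends or receives above line rate. Their theorem concerns the \emph{expected} load of a link under Valiant spraying \cite{Valiant}. Without the expectation, they reach ratios between 2.67:1 and 3.61:1 with probability $99\%$, for permutations and radixes up to $8$. They also hypothesize that the wiring stops mattering as the radix grows.

We ask whether the 2:1 ratio can be met by an actual assignment of packets to paths, for the same set of patterns. Unlike a sprayer, we may look at the pattern first, as one can for the recurring traffic of a training job. The answer depends on the wiring: it is yes for some wirings and no for others. For a fixed number of packets per host and a large radix, no wiring needs more than one extra packet per link.

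The table lists bounds on the worst-case number of packets per link. Here $h$ is half of the radix, and a host sends and receives at most $W$ packets. The case $W=1$ is single-path routing of a permutation.

\begin{table}[H]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Wiring} & \textbf{Assumptions} & \textbf{Load} & \textbf{From} \\ \hline
any & in expectation & $\le 2W$ & \cite{URD} \\ \hline
any & none & $\le 2W+5$ & \cite{URD}, \cite{Karp} \\ \hline
any & $2W\le h^2$ & $\ge 2W$ & Prop.~\ref{p_count} \\ \hline\hline
aligned & none & $\le 2W$ & Thm.~\ref{t_aligned} \\ \hline
any & $W=1$ & $\le 4$ & Thm.~\ref{t_three} \\ \hline
any & $W=1$, $h\ge256$ & $\le 3$ & Thm.~\ref{t_three} \\ \hline
any & $h\ge h_0(W)$ & $\le 2W+1$ & Thm.~\ref{t_plusone} \\ \hline
some & \begin{tabular}[c]{@{}l@{}}$d>4W$, $d\mid h$,\\ $h\ge10^6Wd^2$\end{tabular} & $\ge 2W+1$ & Thm.~\ref{t_lower} \\ \hline
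\end{tabular}
\end{table}

The second row is the best guarantee that we know how to obtain directly from earlier work. Routing by edge colouring goes back to the Slepian--Duguid theorem for Clos networks \cite{Benes}, and Mei and Rizzi \cite{MeiRizzi} used it to choose intermediate groups in optical networks. Our aligned wiring follows the transpose pattern of swapped networks (see \cite{Draper}). The difficulty in a general wiring is that every group divides the other groups among its spines in its own way. Counterexamples to rearrangeability in other multistage networks appear in \cite{Chojecki}.

Section \ref{s_def} sets up the model, and section \ref{s_prev} examines what the expected bound already implies. Section \ref{s_colour} routes by colouring and proves the bounds that hold for explicit radixes. Section \ref{s_general} proves the $2W+1$ bound, and section \ref{s_lower} shows that it is tight. Section \ref{s_end} concludes.

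\section{Problem definition}\label{s_def}

The radix is $2h$, with $h\ge2$. There are $n=h^2+1$ groups, numbered $0,\dots,h^2$. Each has $h$ leaves and $h$ spines, joined as a complete bipartite graph. A leaf serves $h$ hosts, so there are $N=nh^2$ hosts.

\begin{notation}
A \emph{wiring} $\sigma$ gives each group $x$ a map $\sigma_x$ from the other groups to $\{0,\dots,h-1\}$ that takes every value $h$ times. Spine $\sigma_x(y)$ of $x$ is joined to spine $\sigma_y(x)$ of $y$.
\end{notation}

A \emph{link} is one direction of a connection between two switches. There are $N$ global links, $N$ up-links (leaf to spine) and $N$ down-links. Up-links and down-links are called \emph{local}.

\begin{notation}
A \emph{$W$-pattern}, for an integer $W\ge1$, is a set of packets in which each host is the source of at most $W$ packets and the destination of at most $W$. A \emph{routing} assigns one path, of any length, to each packet. Its \emph{load} is the largest number of packets on a link. Let $\Lambda(\sigma,W)$ be the least $L$ such that every $W$-pattern has a routing of load at most $L$.
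\end{notation}

These are the patterns of \cite{URD}, with $W\cdot\mathrm{rate}_{i,j}$ packets going from host $i$ to host $j$. The oversubscription ratio is the load divided by $W$. Queueing and congestion control are outside our model. Our upper bounds may construct walks, since shortening a walk to a path increases no load.

We repeatedly use K\H{o}nig's theorem \cite{Konig}: the edges of a bipartite multigraph of maximum degree at most $\Delta$ can be split into $\Delta$ matchings. Applied to the graph of sending and receiving hosts, it gives the following.

\begin{property}\label{p_split}
After dummy packets are added, a $W$-pattern is a union of $W$ permutations of the hosts, with fixed points allowed.
\end{property}

\section{Expected oversubscription bound discussion}\label{s_prev}

Theorem IV.14 of \cite{URD} states that Valiant spraying puts at most $2W$ packets of a $W$-pattern on any given link in expectation. We record three standard arguments that show where this leaves the problem. The first is the usual capacity count for a full mesh (compare \cite{Keslassy}).

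\begin{property}\label{p_count}
Every wiring has $\Lambda(\sigma,W)\ge 2W-2W/n$. In particular, $\Lambda(\sigma,W)\ge2W$ if $2W\le h^2$.
\end{property}

\begin{proof}
Let each group send $Wh^2$ packets to the next group, modulo $n$. Under load $L$, at most $nL$ packets use only one global link. Hence $NL\ge 2WN-nL$, which gives $L\ge 2Wh^2/n$. The second claim follows because $L$ is an integer.
\end{proof}

\begin{observation}
Under independent spraying, the number of packets on a link is a sum of independent indicators with mean at most $2W$. Put $\lambda=\ln(300N)$. By Bernstein's inequality and a union bound over the $3N$ links, the load is at most
\[ 2W+2\sqrt{W\lambda}+2\lambda/3 \]
with probability at least $99\%$. For the value $W=962$ used in \cite{URD}, this is a ratio below $2.23$ for $h\le4$ and below $2.36$ for $h\le256$, on every $W$-pattern.

The dependence on $h$ cannot be removed. A group may throw $Wh^2$ packets independently onto its $h^2$ global links. For fixed $W$, the fullest of them then gets $\Theta(\log h/\log\log h)$ packets with high probability \cite{RaabSteger}.
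\end{observation}

\begin{observation}
Valiant paths have at most six links. The rounding theorem of Karp et al.\ \cite{Karp} turns the spraying probabilities into one path per packet, raising each link's load by less than six. Thus $\Lambda(\sigma,W)\le2W+5$, which is a 7:1 ratio for single-path permutations.
\end{observation}

\section{Oversubscription proof by colouring}\label{s_colour}

\begin{overview}
We treat the intermediate group of a packet as its colour. A colouring without conflicts yields load $2$. On one wiring such a colouring always exists. On the other wirings, we repair conflicts with detours inside the groups.
\end{overview}

\subsection{From Colours to Paths}

The set of colours is $C=\{0,\dots,h^2-1\}$, so group $h^2$ is never an intermediate. For $x\in C$ we define $\sigma_x(x)=\sigma_x(h^2)$. With this convention, every $\sigma_x$ is defined on all of $C$ and takes each value exactly $h$ times there.

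\begin{notation}
Consider a packet from leaf $a$ of group $x$ to leaf $b$ of group $y$, where $x=y$ is allowed. With colour $c$, it claims the two \emph{ports} $(x,c)^+$, $(y,c)^-$ and the two \emph{cells} $(a,\sigma_x(c))^+$, $(b,\sigma_y(c))^-$. A colouring of a set of packets is \emph{proper} if no port is claimed twice. It is \emph{clean} if, in addition, no cell is claimed twice.
\end{notation}

\begin{property}\label{p_clean}
On any wiring, a cleanly coloured set of packets has a routing of load at most $2$.
\end{property}

\begin{proof}
Divide each local link into two lanes. The first lane of the up-link $a\to s$ is reserved for the claimant of $(a,s)^+$, and the first lane of the down-link $s\to b$ for the claimant of $(b,s)^-$.

Take a packet of colour $c$ from group $x$ to group $y$. If $x\ne c$, it uses its reserved up-link and the global link $x\to c$ to reach spine $\sigma_c(x)$ of $c$, its \emph{entry}. If $y\ne c$, it travels from spine $\sigma_c(y)$ of $c$, its \emph{exit}, over $c\to y$ and its reserved down-link. A global link $u\to v$ is used only by the claimants of $(u,v)^+$ and $(v,u)^-$, so it carries at most two packets.

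It remains to connect the packets of colour $c$ inside group $c$. They have distinct source groups and distinct destination groups. Therefore a spine is the entry of at most $h$ of them, and the exit of at most $h$. At most one of them, $f$, starts in $c$, say at leaf $a$. At most one, $g$, ends in $c$, say at leaf $b$. With $s=\sigma_c(c)$, packet $f$ holds the first lane of $a\to s$, and $g$ holds that of $s\to b$. These lanes are still unused. If $f=g$, we route this packet over them and regard both $f$ and $g$ as absent.

Form a bipartite multigraph with one entry--exit edge for each of the other packets. Add a special edge from the entry of $g$ to the exit of $f$, using a new vertex in place of the end that belongs to an absent packet. K\H{o}nig's theorem gives $h$ matchings. Assign them bijectively to the leaves of $c$, so that the special edge gets $a$ if $f$ is present, and $b$ if only $g$ is present.

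Each ordinary packet goes from its entry to its exit through its assigned leaf, on second lanes. Packet $f$ climbs from $a$ to its exit, and $g$ descends from its entry to the leaf of the special edge, also on second lanes. If both are present, $g$ then follows the unused first lanes $a\to s\to b$. No lane is used twice.
\end{proof}

\subsection{The Aligned Wiring}

\begin{notation}
The \emph{aligned} wiring has $\sigma_x(y)=\lfloor y/h\rfloor$ for $y\in C\setminus\{x\}$, and $\sigma_x(h^2)=\lfloor x/h\rfloor$ for $x\in C$.
\end{notation}

The default wiring described in \cite{URD} has $\sigma_x(y)=\lfloor y/h\rfloor$ for $y<x$ and $\lfloor(y-1)/h\rfloor$ for $y>x$. The two wirings differ in at most $h$ of the $h^2$ global attachments of each group.

\begin{theorem}\label{t_aligned}
The aligned wiring has $\Lambda(\sigma,W)\le2W$ for all $h\ge2$ and $W\ge1$. Equality holds if $2W\le h^2$.
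\end{theorem}

\begin{proof}
A permutation is an $h$-regular bipartite multigraph between sending and receiving leaves. Split it into perfect matchings $M_0,\dots,M_{h-1}$. Each $M_s$ is an $h$-regular multigraph between sending and receiving groups, so it splits into matchings $M_{s,0},\dots,M_{s,h-1}$ of groups. Give the packets of $M_{s,j}$ the colour $sh+j$. This colouring is proper. It is clean because $\sigma_x(sh+j)=s$ for every $x$. Now apply properties \ref{p_clean}, \ref{p_split} and \ref{p_count}.
\end{proof}

The proof uses only bipartite edge colourings, so the routing can be computed in polynomial time.

\subsection{Permutations on Any Wiring}

\begin{property}\label{p_detour}
Suppose that a permutation is properly coloured, and that every leaf $a$ has at most $\mu$ unclaimed cells among its $2h$ cells $(a,s)^\pm$. Then the permutation has a routing with at most $2$ packets per global link and $2+\lceil\mu/h\rceil$ per local link.
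\end{property}

\begin{proof}
A group sends one packet of each colour. So for each spine $s$, exactly $h$ packets claim the $h$ cells $(\cdot,s)^+$ of that group. Leave one claimant in each claimed cell. Move the others to the unclaimed cells of the same spine, one per cell, by changing their source leaves. A leaf with $i$ unclaimed sending cells gives up $i$ packets and takes over $i$ packets. Treat the destination leaves in the same way.

The modified packets are cleanly coloured, so property \ref{p_clean} routes them. We still have to transfer packets from true to modified source leaves, and from modified to true destination leaves. These transfers stay within groups. Each leaf starts at most $\mu$ of them and ends at most $\mu$. In each group, split them into $\mu$ matchings and send at most $\lceil\mu/h\rceil$ matchings through each spine.
\end{proof}

\begin{theorem}\label{t_three}
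On any wiring, every permutation has a routing with at most $2$ packets per global link and at most $4$ per local link. If $h\ge256$, the bound for local links improves to $3$.
\end{theorem}

\begin{proof}
The permutation is an $h^2$-regular multigraph between sending and receiving groups, so it has a proper colouring. Property \ref{p_detour} with $\mu=2h$ gives the first claim.

Now rename the colours by a uniformly random permutation of $C$. The colours sent by a given leaf of a group $x$ form a uniform $h$-subset of $C$, and so do the colours that it receives. Call such a subset \emph{bad} if $\sigma_x$ takes at most $h/2$ values on it.

The number of $h$-subsets whose image is a given set of $j\le h/2$ spines is the coefficient of $z^h$ in $((1+z)^h-1)^j$. Evaluating at $z=(\ln5)/h$ bounds this coefficient by $4^j(h/\ln5)^h\le(2h/\ln5)^h$. There are at most $2^h$ possible images, and
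\[ \binom{h^2}{h}\ge\frac{h^{2h}}{2\,h!}\ge\frac{(eh)^h}{2e\sqrt h}. \]
So a subset is bad with probability at most
\[ 2e\sqrt h\,\Bigl(\frac{4}{e\ln5}\Bigr)^h\le 2e\sqrt h\,e^{-0.089h}. \]
There are $2hn$ subsets to consider. The union bound $4eh^{3/2}(h^2+1)e^{-0.089h}$ is less than $1$ at $h=256$, and it decreases from there on. Hence some renaming has no bad subset, and property \ref{p_detour} applies with $\mu=h$.
\end{proof}

\section{Oversubscription: The General Bound}\label{s_general}

\begin{overview}
Repairing $W$ permutations separately would give load $3W$. Instead, we cleanly colour almost all of each permutation, and route all the leftovers together at the cost of one packet per link.

A clean colouring is a matching in a hypergraph. Standard matching theorems require small codegrees, which fail here when, for instance, a group sends everything to one other group. We deal with such pairs first, by drawing a random matching among them. This idea is due to Kahn and Kayll \cite{KahnKayll}. We need control at every leaf, so we prove a version suited to our setting. It merges matchings in the style of swap rounding \cite{CVZ}.
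\end{overview}

In this section $h\to\infty$, and all estimates are uniform over wirings and patterns. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $h^{-\omega(1)}$. We may intersect polynomially many such events. Put
\[ r=\lceil(\ln\ln h)^2\rceil,\qquad R=2^r. \]
Then $R$ grows faster than every power of $\ln h$, while $R^{O(r^4)}=h^{o(1)}$. We use three published results.

\begin{enumerate}[(A)]
\item \emph{McDiarmid} \cite{McDiarmid}. If $X$ is a function of independent variables, and the $i$-th variable can change it by at most $c_i$, then $P(|X-\E X|\ge z)\le2\exp(-2z^2/\sum_i c_i^2)$.
\item \emph{Ehard, Glock and Joos} \cite[Theorem 1.2]{EGJ}. Let $\varepsilon=1/2500$ and let $\Delta$ be large. Take a $5$-uniform hypergraph with degrees at most $\Delta$, codegrees at most $\Delta^{1/2}$ and at most $\exp(\Delta^{\varepsilon^2})$ edges. Take also at most $\exp(\Delta^{\varepsilon^2})$ sets $F$ of edges, each of size at least $\Delta^{3/2}$. Then some matching contains $(1\pm\Delta^{-\varepsilon})|F|/\Delta$ edges of every $F$.
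\item \emph{Haxell} \cite{Haxell}. If the vertices of a graph of maximum degree $\Delta$ are partitioned into nonempty classes of size at least $2\Delta$, then some independent set meets every class.
\end{enumerate}

\subsection{Isolating Heavy Pairs}

\begin{property}\label{p_reweight}
Consider a simple bipartite graph on at most $2N$ vertices, with positive edge weights $w$ that sum to $1$ at each vertex. Call an edge $e$ \emph{heavy} if $w(e)\ge R^{-1/2}$, and \emph{light} otherwise. For large $h$, there are random variables $Y_e\in[0,R]$ with $\E Y_e=1$ such that:
\begin{enumerate}[(i)]
\item $Y_e\le\sqrt r$ for every light edge $e$;
\item if $e$ is heavy and $Y_e>0$, then $Y$ vanishes on all other edges that meet $e$;
\item w.o.p., $\sum_{e\ni u}w(e)Y_e\le1+o(1)$ for all vertices $u$;
\item if fixed numbers $\alpha_e\ge0$ sum to at most $R$ in total, and to at most $R/h$ at each vertex, then w.o.p.\ $|\sum_e\alpha_e(Y_e-1)|\le h^{-1/3}$.
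\end{enumerate}
\end{property}

\begin{proof}
Take $\lfloor Rw(e)\rfloor$ copies of each heavy edge $e$. They form a multigraph of maximum degree at most $R$. Fix a partition of it into $R$ matchings. In each of $r$ rounds, pair up the matchings in a fixed way and merge each pair into one matching.

The union of a pair consists of alternating paths and cycles. To merge it, first delete each of its edges independently with probability $r^{-2}$. Next, delete every remaining component with more than $2r^3$ edges. In each other component, keep the edges of just one of the two matchings. This choice is made by the parity of independent fair bits attached to the edges of the component.

An edge can lie in a long component only if the next $r^3$ edges on one of its sides survived the first deletion. So it is lost in the two deletions with probability at most $\gamma=r^{-2}+2e^{-r}$. Otherwise it is kept with probability exactly $1/2$.

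After the last round, delete each edge independently with probability $\kappa=r^{-1/4}$, and call the resulting matching $M$. Since $r\gamma\to0$ and $Rw(e)\ge\sqrt R$, every heavy edge satisfies
\begin{equation}\label{e_marginal}
(1-o(1))\,w(e)\le P(e\in M)\le w(e).
\end{equation}
Call a vertex \emph{open} if $M$ does not cover it. Let $q_{uv}$ be the probability that both $u$ and $v$ are open. The final deletion ensures that $q_{uv}\ge\kappa^2=r^{-1/2}$. For heavy edges $e$ and light edges $uv$, define
\[ Y_e=\frac{\one[e\in M]}{P(e\in M)},\qquad Y_{uv}=\frac{\one[u,v\text{ open}]}{q_{uv}}. \]
These variables have mean $1$, lie in $[0,R]$, and satisfy (i) and (ii).

\emph{Proof of (iii).} If $u$ is covered, the claim follows from \eqref{e_marginal}. If $u$ is open, the sum equals
\[ S=\sum_{v:\,uv\text{ light}}\beta_v\one[v\text{ open}],\qquad \beta_v=w(uv)/q_{uv}. \]
We have $\beta_v\le\sqrt{r/R}$ and $\sum_v\beta_v\le\sqrt r$. We first show that $S$ is concentrated, without conditioning on $u$.

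Let $A_i$ be the total $\beta$-weight of the covered vertices, averaged over the matchings present after round $i$. The value $A_0$ is deterministic. Given the first $i$ rounds, the mean of $A_{i+1}$ is within $\gamma\sqrt r$ of $A_i$. In round $i+1$, the random choices of one edge matter only within $O(r^3)$ steps along its path or cycle. So the differences in (A) are each $O(r^3\sqrt{r/R})$, and their sum is $O(r^3\sqrt r)$. Their squares sum to $O(r^7/\sqrt R)$. Hence, w.o.p., $A_{i+1}$ is within $r^{-2}$ of its conditional mean.

The same estimate applies to the final deletion, after which the covered weight has conditional mean $(1-\kappa)A_r$. All the errors add up to at most $(r+1)(\gamma\sqrt r+r^{-2})=o(1)$. Thus, w.o.p., $S=S_0\pm o(1)$ for the constant $S_0=\sum_v\beta_v-(1-\kappa)A_0$.

Since $P(u\text{ open})\ge\kappa$ and $0\le S\le\sqrt r$, it follows that $\E[S\mid u\text{ open}]=S_0\pm o(1)$. On the other hand,
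\[ \E[S\mid u\text{ open}]=\frac{\sum_{v:\,uv\text{ light}}w(uv)}{P(u\text{ open})}\le1, \]
by the upper bound in \eqref{e_marginal}. So $S_0\le1+o(1)$, which proves (iii).

\emph{Proof of (iv).} Collect all the random choices of one edge copy into one variable. The \emph{state} of a vertex is the edge of $M$ that covers it, if any. It depends only on copies within distance $O(r^4)$ in the multigraph. So each state depends on at most $K=R^{O(r^4)}=h^{o(1)}$ variables, and each variable affects at most $K$ states.

Every $Y_e$ is determined by the states of the ends of $e$. For $\sum_e\alpha_eY_e$, the differences in (A) are therefore each at most $KR^2/h$, and their sum is at most $2KR^2$. Their squares sum to at most $h^{-1+o(1)}$, and (A) gives (iv).
\end{proof}

\subsection{Colouring Almost All Packets}

\begin{property}\label{p_almost}
On any wiring, every permutation has a cleanly coloured subset that omits only $o(h)$ of the packets sent or received by each leaf.
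\end{property}

\begin{proof}
An \emph{option} $\xi$ is a packet together with a colour. We view it as a set of five elements of three kinds: the packet, its two ports and its two cells. Each element belongs to exactly $h^2$ options. Two elements of different kinds share at most $h$ options. Indeed, a port fixes the colour, while a cell allows only $h$ packets and $h$ colours.

The two ports of $\xi$ form an edge $e_1(\xi)$ of a bipartite graph $\Gamma_1$ on the $2N$ ports. Its two cells form an edge $e_2(\xi)$ of a bipartite graph $\Gamma_2$ on the $2N$ cells. Let the weight of an edge be the number of options containing it, divided by $h^2$. Apply property \ref{p_reweight} independently to the two graphs, and put
\[ p(\xi)=Y_{e_1(\xi)}Y_{e_2(\xi)}/h^2. \]
For an element or a pair of elements, let $p(\cdot)$ be the sum of $p(\xi)$ over the options containing it.

Let $X$ be a packet, a port or an edge of $\Gamma_1$. Condition on the variables of $\Gamma_1$. Then $p(X)$ is a linear form in the variables of $\Gamma_2$. By the counts above, its coefficients sum to at most $R$ in total, and to at most $R/h$ at each cell. So (iv) gives, w.o.p.,
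\begin{equation}\label{e_reduce}
p(X)=h^{-2}\sum_{\xi\text{ containing }X}Y_{e_1(\xi)}\pm h^{-1/3}.
\end{equation}
For a packet, (iv) applied to $\Gamma_1$ shows that this is $1\pm o(1)$. For a port, it is at most $1+o(1)$ by (iii). For a light edge, it is at most $\sqrt{r/R}+h^{-1/3}$ by (i). Exchanging the two graphs gives the same bounds for cells and for light edges of $\Gamma_2$. A pair of elements of different kinds always has $p\le R^2/h$. Fix an outcome in which all these estimates hold.

Discard the options with $p(\xi)=0$. Whenever $e_1(\xi)$ or $e_2(\xi)$ is heavy, replace its receiving end, in $\xi$, by a new element that belongs to $\xi$ alone. By (ii), any remaining option that shared this receiving end with $\xi$ also shares the sending end. Thus disjoint options still form a clean colouring. Moreover, every pair of elements now has $p\le R^{-1/3}$.

Let $D=R^{1/3}$, and keep each option independently with probability $Dp(\xi)\le DR^2/h^2<1$. By Chernoff bounds, the following hold w.o.p. All degrees are at most some $\Delta=(1+o(1))D$. Every packet has degree $(1\pm o(1))D$. All codegrees, whose means are at most $1$, are at most $\Delta^{1/2}$.

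For each leaf, take the set of kept options of the packets that it sends, and likewise for the packets that it receives. Each set has size $(1\pm o(1))hD\ge\Delta^{3/2}$. The numbers of sets and of options are polynomial in $h$, so they are below $\exp(\Delta^{\varepsilon^2})$. By (B), some matching contains $(1-o(1))h$ options from each set. This is the required colouring.
\end{proof}

\subsection{Routing the Leftover Packets}

\begin{property}\label{p_left}
On any wiring, a set of packets in which each leaf sends at most $h/36$ packets and receives at most $h/36$ has a routing of load at most $1$.
\end{property}

\begin{proof}
Put $\eta=1/36$. A packet from leaf $a$ of $x$ to leaf $b$ of $y$ has $h^3$ \emph{candidates}, one for each colour $c$ and leaf $a'$ of $c$. The walk of a candidate visits $a$, spine $\sigma_x(c)$ of $x$, spine $\sigma_c(x)$ of $c$, leaf $a'$, spine $\sigma_c(y)$ of $c$, spine $\sigma_y(c)$ of $y$, and $b$. A global hop is omitted when its two ends coincide.

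A group sends at most $\eta h^2$ packets and receives at most $\eta h^2$. So a global link belongs to at most $2\eta h^3$ candidates. An up-link is the first link of at most $\eta h\cdot h^2$ candidates. It is the link that leaves $a'$ in at most $(h+1)\eta h^2$ candidates, since its spine leaves at most $h+1$ choices for $y$. Down-links are symmetric.

Every link therefore belongs to at most $3\eta h^3$ candidates, and a candidate shares a link with at most $18\eta h^3=h^3/2$ others. Apply (C) to this conflict graph, with one class per packet.
\end{proof}

\begin{theorem}\label{t_plusone}
For every $W$ there is an $h_0(W)$ such that, for all $h\ge h_0(W)$ and all wirings $\sigma$,
\[ 2W\le\Lambda(\sigma,W)\le2W+1. \]
\end{theorem}

\begin{proof}
Split the pattern into $W$ permutations. By properties \ref{p_almost} and \ref{p_clean}, each can be routed with load $2$, except for $o(h)$ packets per leaf. For large $h$, the omitted packets number $W\cdot o(h)\le h/36$ per leaf. Property \ref{p_left} routes them with load $1$. The lower bound is property \ref{p_count}.
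\end{proof}

\section{Oversubscription: A Matching Lower Bound}\label{s_lower}

\begin{overview}
We build a pattern and a wiring for which load $2W$ would saturate almost every link. Saturated links obey exact conservation laws. We arrange these laws so that one leaf must divide its packets into equal shares, each smaller than one packet.
\end{overview}

Fix integers $W\ge1$ and $d>4W$. Let $h$ be a multiple of $d$ with $h\ge10^6Wd^2$. Put $m=4d$ and $B=\lfloor h/5\rfloor$.

\subsection{The Traffic Pattern}

We define a permutation $\theta$ of the leaves. The hosts of leaf $a$ are matched with those of leaf $\theta(a)$, and each sends $W$ packets to its match. We identify a group with its set of leaves, and write $A\Rightarrow A'$ when $\theta$ maps $A$ onto $A'$.

\emph{Relays.} Take $B$ \emph{blocks} of $4h$ groups each, and call these groups relays. Divide each block into $h/d$ rings of $m$ groups. The groups of a ring have \emph{positions} $t\in\mathbb Z_m$, and $\theta$ maps the group at position $t$ onto the group at position $t+1$.

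\emph{Gadgets.} A gadget consists of two identical halves. A half contains groups $x_1,\dots,x_m$, with one marked leaf $a_j\in x_j$ in each. For $1\le j<m$, let
\[ A_j=(x_j\setminus\{a_j\})\cup\{a_{j+1}\}. \]
For each such $j$, the half has $m-1$ further groups, with
\[ A_j\Rightarrow y_{j,1}\Rightarrow\dots\Rightarrow y_{j,m-1}\Rightarrow A_j. \]
The remaining leaves of the half are $a_1$ and those of $x_m\setminus\{a_m\}$. We let $\theta$ exchange each of them with its twin in the other half.

A gadget has $2(m+(m-1)^2)\le2m^2$ groups. We take $\lceil n/(20m^2)\rceil$ gadgets. At least $n/10-2m^2\ge2$ groups are left over, and $\theta$ maps them onto one another in a single cycle.

Call two groups \emph{partners} if one sends to the other. Every packet leaves its source group. Each group sends to at most two groups and receives from at most two, so it has at most four partners.

\subsection{The Wiring}

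Call a set $U\subset\mathbb Z_m$ \emph{spaced} if it has $d$ elements, no two of them consecutive.

\begin{property}
There are spaced sets $U_1,\dots,U_m$ whose indicator vectors form a basis of $\mathbb R^m$.
\end{property}

\begin{proof}
The sets $\{0,4,8,\dots,m-4\}$ and $\{1,4,8,\dots,m-4\}$ are spaced, and so are their rotations. Their differences span all vectors with coordinate sum zero. Any one indicator has a nonzero sum, so the indicators span $\mathbb R^m$.
\end{proof}

In both halves of every gadget, give $x_j$ the set $U_j$, and give all other groups the set $U_1$. A gadget group with set $U$ dedicates four spines to each block, and attaches the relays of the block by position:
\begin{itemize}
\item positions in $U$ go to the first spine;
\item positions in $U-1$ go to the second spine;
\item the other $2d$ positions alternate, in cyclic order, between the third and the fourth spine.
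\end{itemize}
Each of these spines gets $d\cdot h/d=h$ relays, and consecutive positions never share a spine.

For all other attachments we use the Hajnal--Szemer\'edi theorem \cite{HS}: a graph on $hq$ vertices with maximum degree less than $q$ can be partitioned into $q$ independent sets of size $h$. For a gadget group, apply it to the partner graph on the other non-relay groups, with $q=h-4B$. For any other group, apply it to the partner graph on all the other groups, with $q=h$. Attach each independent set to its own free spine. Since the partners of a relay lie in its ring, we obtain the following.

\begin{observation}\label{o_partners}
If $x$ and $y$ are partners and $c\notin\{x,y\}$, then $\sigma_c(x)\ne\sigma_c(y)$.
\end{observation}

\subsection{Almost All Links Are Saturated}

Suppose, for a contradiction, that the pattern has a routing of load at most $2W$. By observation \ref{o_partners}, a path with exactly two global links has at least four local links. Call a packet \emph{standard} if it has exactly two global and four local links. Such a packet climbs to a spine, crosses to an intermediate group, passes through one \emph{middle leaf} there, crosses again and descends. Call a link \emph{full} if it carries $2W$ standard packets. A full link carries nothing else.

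\begin{property}\label{p_full}
At most $144Wn$ links are not full.
\end{property}

\begin{proof}
There are $WN$ packets. The total capacity allows an average of two global links and four local links per packet. Let $n_1$, $n_2$ and $n_3$ count the non-standard packets with one, two and at least three global links.

At most $2n$ global links lead from a group to a group that it sends to, so $n_1\le4Wn$. The global capacity gives $n_3\le n_1$. Every packet uses at least two local links, and those counted by $n_2$ use at least five. The local capacity then gives $n_2\le2(n_1+n_3)$.

So there are at most $6n_1\le24Wn$ non-standard packets. The standard packets thus occupy all but at most $144Wn$ of the $6WN$ units of link capacity.
\end{proof}

\begin{notation}
The \emph{zone} of a gadget and a block consists of all links into or out of the spines that the groups of the gadget dedicate to the block. A zone is \emph{full} if all of its links are full.
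\end{notation}

Different zones are disjoint, because every global link of a zone has one end in a relay. By property \ref{p_full}, some gadget has at most $144Wn\cdot20m^2/n=2880Wm^2$ zones that are not full. Fix this gadget, and let $a_1$ and $a_1'$ be the first marked leaves of its two halves.

\subsection{Conservation in a Full Zone}

\begin{property}\label{p_rigid}
No packet sent by $a_1$ has its first link in a full zone.
\end{property}

\begin{proof}
Fix a block whose zone is full. In this proof, ``relay'' means a relay of this block. For a leaf $a$ of the gadget and a position $t$, we count two types of standard packets:
\begin{itemize}
\item $\phi_a(t)$ counts those sent by $a$ whose intermediate group is a relay at position $t$;
\item $\tau_a(t)$ counts those with middle leaf $a$ whose destination is a relay at position $t$. Equivalently, their source is a relay at position $t-1$.
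\end{itemize}
Define the imbalance
\[ I_a(t)=\phi_a(t)-\phi_{\theta^{-1}(a)}(t-1). \]
We extend $\phi$, $\tau$ and $I$ to sets of leaves by summation.

\emph{Global links.} Let $x$ be a group of the gadget. The $h/d$ links from $x$ to the relays at position $t$ carry $\phi_x(t)+\tau_x(t)$ packets. The $h/d$ links from the relays at position $t-1$ to $x$ carry $\phi_{\theta^{-1}(x)}(t-1)+\tau_x(t)$ packets. All these links are full, so
\begin{equation}\label{e_global}
I_x=0.
\end{equation}

\emph{Local links.} The up-link from $a_j$ to the first spine for the block carries $\sum_{t\in U_j}(\phi_{a_j}(t)+\tau_{a_j}(t))$ packets. The down-link from the second spine to $a_j$ carries $\sum_{t\in U_j}(\phi_{\theta^{-1}(a_j)}(t-1)+\tau_{a_j}(t))$ packets. Both links are full, so
\begin{equation}\label{e_local}
\sum_{t\in U_j}I_{a_j}(t)=0.
\end{equation}

Apply \eqref{e_global} to $y_{j,1},\dots,y_{j,m-1}$ in turn. This gives $\phi_{y_{j,m-1}}(t)=\phi_{A_j}(t-m+1)$. Positions are taken modulo $m$, so
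\[ I_{A_j}(t)=\phi_{A_j}(t)-\phi_{A_j}(t-m)=0. \]
Also $I_{A_j}=I_{x_j}-I_{a_j}+I_{a_{j+1}}$ and $I_{x_j}=0$. Hence $I_{a_1}=\dots=I_{a_m}$. By \eqref{e_local}, this common vector is orthogonal to a basis of $\mathbb R^m$, so it is zero. The same holds in the other half. Since $\theta$ exchanges $a_1$ and $a_1'$, we get
\[ \phi_{a_1}(t)=\phi_{a_1'}(t-1)=\phi_{a_1}(t-2)\quad\text{for all }t. \]

The number of packets of $a_1$ whose first link lies in the zone is $\sum_t\phi_{a_1}(t)$. By the last identity, it is a multiple of $m/2=2d$. These packets start on four up-links, so there are at most $8W<2d$ of them. Therefore there are none.
\end{proof}

Leaf $a_1$ sends $Wh$ packets, at most $2W$ per link, so they must start on at least $h/2$ different up-links. By property \ref{p_rigid}, the number of up-links available to them is at most
\[ h-4(B-2880Wm^2)\le\frac h5+4+184320\,Wd^2<\frac h2. \]
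This contradiction proves the following.

\begin{theorem}\label{t_lower}
Let $W\ge1$ and $d>4W$ be integers, and let $h\ge10^6Wd^2$ be a multiple of $d$. Then some wiring $\sigma$ has $\Lambda(\sigma,W)\ge2W+1$.
\end{theorem}

In particular, the upper bound of theorem \ref{t_plusone} is best possible for every $W$. Taking $W=1$ and $d=8$ shows that the constant $3$ in theorem \ref{t_three} is best possible whenever $h$ is a sufficiently large power of two.

\section{Conclusion}\label{s_end}

When paths may depend on the pattern, the expectation can be removed from the 2:1 bound of \cite{URD} on the aligned wiring, for every radix. For fixed $W$ and large radix, every wiring has optimal worst-case load $2W$ or $2W+1$, and for infinitely many radixes both values occur. In this model, the wiring therefore affects the ratio by at most $1/W$, which agrees with the hypothesis of \cite{URD} for large windows. For single-path permutations, the gap between 2:1 and 3:1 persists at arbitrarily large radixes.

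Theorems \ref{t_plusone} and \ref{t_lower} need radixes far beyond those of current switches. We do not know whether $2W+1$ suffices for all $h$ and $W$, or which of the two values the default wiring attains.

\end{document}
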